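# MIXING ARBITRARY COVARIANCE ESTIMATORS TO DOMINATE A TRIMMED MINIMAX ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## Summary

A covariance matrix $\Sigma$ is to be estimated under Stein's loss from a $W_p(\Sigma,k)$ matrix, where $4\le p\le\gamma k$ and $\gamma<1$ is fixed. Take a trimmed minimax estimator of Dey and Srinivasan whose shrinkage function is Lipschitz and lies in the lower half of their range; this includes the constants they recommend. Given any estimators $T_1,\dots,T_N$, we show that a single estimator strictly dominates the trimmed one and exceeds the risk of each $T_j$ by at most $C_\gamma(p/k)\log\{Nk(1+\kappa)\}$. Here $\kappa$ is at most the logarithm of the condition number of $\Sigma$. For comparison, the minimax risk has order $p^2/k$.

If $T_j$ is orthogonally equivariant, $\kappa$ can be omitted, and for $N=1$ the bound is then best possible up to a factor of order $\log k$. For general $T_j$, no bound of smaller order than $p^2/k$ holds uniformly in $\Sigma$. The estimator is a mixture whose weights are shown to exist but are not given in closed form.

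*Key words and phrases:* Covariance matrix, Wishart distribution, Stein's loss, minimax estimator, trimming, aggregation, oracle inequality.

## 1. Introduction

Let $S$ have the Wishart distribution $W_p(\Sigma,k)$. An estimator is a measurable positive definite function $T$ of $S$, and its risk $R(T,\Sigma)$ is the expectation of Stein's loss

$$L(T,\Sigma)=\operatorname{tr}(T\Sigma^{-1})-\log\det(T\Sigma^{-1})-p. \tag{1.1}$$

Write $S=H\operatorname{diag}(l_1,\dots,l_p)H^t$ with $H$ orthogonal and $l_1>\dots>l_p$, and put $y_i=\log l_i$. The orthogonally equivariant estimators have the form

$$\hat\Sigma_\psi=H\operatorname{diag}\{l_1\psi_1(y),\dots,l_p\psi_p(y)\}H^t .$$

Set $a_i=k+p+1-2i$, $d_i=1/a_i$ and $n=a_1$. The triangular estimator $\hat\Sigma^S$ of James and Stein [9] is minimax, with constant risk

$$R_*=\sum_{i=1}^p(\log a_i-E\log\chi^2_{k-i+1})\ \ge\ \frac{p(p-1)}{4k}. \tag{1.2}$$

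It is dominated by $\hat\Sigma^M=\hat\Sigma_d$ (Stein [18], Dey and Srinivasan [3]).

Adapting the truncation method of Stein [17], Dey and Srinivasan [4] introduced the trimmed estimator $\hat\Sigma^m=\hat\Sigma_{d+\xi}$, where

$$\xi=-\frac{\tau(|Z|^2)}{b+|Z|^2}\,Z,\qquad Z_i=(\operatorname{sgn}y_i)\min\{|y_i|,|y|_{(m)}\}. \tag{1.3}$$

Here $3\le m\le p$, and $|y|_{(m)}$ is the $m$th smallest of the $|y_i|$. Their Theorem 2.2 gives $R(\hat\Sigma^m,\Sigma)\le R(\hat\Sigma^M,\Sigma)$ when $b>144(m-2)^2/(25n^2)$ and $\tau$ is nondecreasing, with $E\tau'(|Z|^2)<\infty$ and $0<\tau<12(m-2)/(5n^2)$.

Other minimax estimators were found by Takemura [19], Perron [14] and Tsukuma [21]. Sheena and Takemura [16] showed that equivariant estimators which disturb the order of the eigenvalues can be improved. Each of these results concerns a particular construction. Much larger reductions of risk are reported for the estimators of Stein [18], Haff [7], Yang and Berger [23], Ledoit and Wolf [10], [11], and Yekutieli et al. [24]. The evidence there comes from simulation or asymptotic theory, and does not give minimaxity for fixed $p$ and $k$. Estimators which assume a structure, such as a banded inverse, can be very accurate when it holds and very poor otherwise.

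Our objective is to obtain the gains of any such estimators while still dominating $\hat\Sigma^m$. For a positive definite matrix $\Sigma$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$, define

$$\kappa(\Sigma)=\min_{1\le t\le p-3}\log(\sigma_t/\sigma_{t+3}).$$

This measure of dispersion is itself trimmed. It stays bounded as long as some four eigenvalues have bounded ratios, however extreme the others are. Let $4\le p\le\gamma k$, and let $\tau$ be Lipschitz and in the lower half of the above range. For arbitrary $T_1,\dots,T_N$ we prove the existence of $T^*$ such that, for every $\Sigma$,

$$R(T^*,\Sigma)<R(\hat\Sigma^m,\Sigma),\qquad R(T^*,\Sigma)\le\min_jR(T_j,\Sigma)+C_\gamma\frac pk\log[Nk\{1+\kappa(\Sigma)\}].$$

The coefficient of $R(T_j,\Sigma)$ is one. No smoothness of the $T_j$ is assumed, and the sample is not split.

The aim of doing well at favoured parameters under a bound on the maximum risk goes back to Hodges and Lehmann [8] and Bickel [1]. For a normal mean, George [5] combined several shrinkage targets in one minimax estimator, and Leung and Barron [12] obtained oracle inequalities for mixtures of projection estimators. Arbitrary estimators are usually combined with the help of an independent sample, as in Nemirovski [13]. We argue by duality instead. The main step bounds the value, to a Bayesian, of learning which component of a mixture prior produced $\Sigma$. It rests on a Wishart analogue of the Gaussian relation between entropy and Bayes risk (de Bruijn's identity; see Guo, Shamai and Verdú [6]).

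Section 2 derives the estimator. Section 3 gives lower bounds on the price of minimaxity, and an example in which the risk falls from order $p$ to at most order $\log p$.

## 2. Derivation of the dominating estimator

Throughout, $\gamma\in(0,1)$ is fixed and $4\le p\le\gamma k$. The letters $c,C$ denote positive constants depending only on $\gamma$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm. In (1.3) we assume

$$b>\frac{144(m-2)^2}{25n^2},\qquad 0\le\tau\le\frac{6(m-2)}{5n^2},\qquad \tau\text{ nondecreasing and Lipschitz}. \tag{2.1}$$

The constants used in Section 3 of [4] satisfy (2.1). The choice $\tau=0$ gives $\hat\Sigma^m=\hat\Sigma^M$.

Put

$$W=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad U=S^{1/2}\Sigma^{-1}S^{1/2},\qquad \Omega_i=l_i(H^t\Sigma^{-1}H)_{ii}.$$

Then $W\sim W_p(I,k)$, the matrices $U$ and $W$ have the same eigenvalues, and $\sum_i\Omega_i=\operatorname{tr}W$. We first recall the identity behind the unbiased risk estimate of Stein [18] and Haff [7].

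**LEMMA 2.1.** *Let $f(y,H)\in\mathbb R^p$ be locally Lipschitz in $y$, with $f$ and its $y$-derivatives bounded by a polynomial in $\operatorname{tr}S$. Then*

$$E[f\cdot(\Omega-a)]=2E[\mathcal Af],\qquad \mathcal Af=\operatorname{div}_yf+\sum_{i<j}\frac{l_j(f_i-f_j)}{l_i-l_j}.$$

PROOF. With respect to Lebesgue and Haar measure, the density of $(y,H)$ is proportional to

$$\prod_i l_i^{(k-p+1)/2}\prod_{i<j}(l_i-l_j)\exp\Big(-\frac12\sum_i\Omega_i\Big). \tag{2.2}$$

It vanishes when two eigenvalues meet and decays at least exponentially as $|y|\to\infty$. Integration by parts in $y$ gives the identity. ∎

With $h(x)=x-1-\log x$, it follows that

$$R(\hat\Sigma_{\psi+f},\Sigma)-R(\hat\Sigma_\psi,\Sigma)=E\Big[2\mathcal Af+\sum_i\{h(a_i\psi_i+a_if_i)-h(a_i\psi_i)\}\Big]. \tag{2.3}$$

We also need some facts about $W$. Define

$$\alpha=\frac{(1-\sqrt\gamma)^2k}{4},\qquad \Delta=\|\log(W/k)\|,\qquad Q=|W-kI|^2-(p+1)\operatorname{tr}W,$$

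and $g(x)=x(1+x/k)$. Let $G$ be the event that all eigenvalues of $W$ lie in $[\alpha,9k]$. Since $e^{-\Delta}k\Sigma\le S\le e^\Delta k\Sigma$, we have $|\kappa(S)-\kappa(\Sigma)|\le2\Delta$, and so

$$\frac1{1+2\Delta}\le\frac{1+\kappa(S)}{1+\kappa(\Sigma)}\le1+2\Delta. \tag{2.4}$$

**LEMMA 2.2.** *We have $P(G^c)\le2e^{-\alpha/2}$ and $E\Delta^4\le C$. Moreover, there is a function $\rho\ge0$ of $W$ with*

$$|Q|\le Ckp\,g(\rho),\qquad Ee^{8\rho}\le C.$$

PROOF. Write $W=XX^t$, where $X$ is a $p\times k$ standard normal matrix. With probability at least $1-2e^{-x^2/2}$, all singular values of $X$ lie within $\sqrt p+x$ of $\sqrt k$ (Davidson and Szarek [2], Theorem II.13). The choice $x=\sqrt\alpha$ gives the first claim.

Each $1/(W^{-1})_{ii}$ is $\chi^2_{k-p+1}$, and

$$e^{\Delta/4}\le(\operatorname{tr}W/k)^{1/4}+\sum_i\{k(W^{-1})_{ii}\}^{1/4}.$$

Hence $E\Delta^8\le CEe^{\Delta/4}\le Ck^2$. Since $\Delta\le C$ on $G$, the Cauchy–Schwarz inequality on $G^c$ gives $E\Delta^4\le C$.

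Next, $EQ=0$ and $\nabla_XQ=4(W-kI)X-2(p+1)X$. Therefore

$$|\nabla_XQ|\le4\sqrt p\,(\|W-kI\|+p)\|X\|.$$

For $r\ge2$, the singular value bound shows that the right side has $L^r$ norm at most $C\sqrt{p(p+r)}\,(k+r)$. The Gaussian inequality $\|Q-EQ\|_r\le C\sqrt r\,\|\,|\nabla_XQ|\,\|_r$ (Pisier [15]), together with $p+r\le pr$, gives

$$\|Q\|_r\le C_1kp\,g(r).$$

By Markov's inequality, $P\{|Q|>eC_1kp\,g(r)\}\le e^{-r}$. Define $\rho$ by $|Q|=81eC_1kp\,g(\rho)$. As $g(9x)\le81g(x)$, we have $P(\rho>x)\le e^{-9x}$ for $x\ge1$, which proves the last claim. ∎

For an estimator $T$ put $\Psi=S^{-1/2}TS^{-1/2}$. Then

$$L(T,\Sigma)=F(\Psi,U)-\log\det U-p,\qquad F(\Psi,U)=\operatorname{tr}(\Psi U)-\log\det\Psi. \tag{2.5}$$

Call $T$ *confined* if the eigenvalues of $\Psi$ always lie in $[1/(9k),1/\alpha]$. For any $T$, let $\bar T$ be the confined estimator obtained by moving each eigenvalue of $\Psi$ to the nearest point of this interval.

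**LEMMA 2.3.** *The loss of a confined estimator is at most $\operatorname{tr}W/\alpha+p(\log9+\Delta)$, and this bound has $L^2$ norm at most $Cp$. For every estimator $T$,*

$$R(\bar T,\Sigma)\le R(T,\Sigma)+Cp/k.$$

PROOF. The first statement follows from (2.5) and Lemma 2.2. In an eigenbasis of $\Psi$ we have $F(\Psi,U)=\sum_i(\psi_iu_{ii}-\log\psi_i)$. On $G$, the minimizer $1/u_{ii}$ of the $i$th term lies in $[1/(9k),1/\alpha]$, so truncation does not increase that term. The contribution of $G^c$ to $R(\bar T,\Sigma)$ is at most $Cp\,e^{-\alpha/4}\le Cp/k$. ∎

The next lemma improves on $\hat\Sigma^m$ by a small margin, which will later pay for the mixing. We apply the trimming idea of [4] and [17] to each run of four consecutive eigenvalues. For $1\le t\le p-3$ define

$$\kappa_t=y_t-y_{t+3},\qquad Z_i^{(t)}=\operatorname{median}(y_{t+3},y_i,y_t)-\frac{y_t+y_{t+3}}2,$$

and put

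$$\eta=-\frac{\tau_0}{p-3}\sum_{t=1}^{p-3}\frac{Z^{(t)}}{1+\kappa_t^2},\qquad \tau_0=\frac1{17pn^2},\qquad T_0=\hat\Sigma_{d+25\xi/24+\eta}.$$

**LEMMA 2.4.** *The estimator $T_0$ is confined, and*

$$R(T_0,\Sigma)\le R(\hat\Sigma^m,\Sigma)-\frac{c}{k^4\{1+\kappa(\Sigma)\}^2}.$$

PROOF. Put $u=n|\xi|$ and $v=n|\eta|$. Since $|Z|/(b+|Z|^2)\le1/(2\sqrt b)$, condition (2.1) gives $u\le1/4$. Almost everywhere, $\operatorname{div}Z=m$ and $Z\cdot\nabla|Z|^2=2|Z|^2$. Hence, as in [4],

$$\operatorname{div}\xi\le-\frac{(m-2)\tau}{b+|Z|^2}\le-\frac56u^2.$$

Similarly, $\operatorname{div}Z^{(t)}=3$, $Z^{(t)}\cdot\nabla\kappa_t=\kappa_t$ and $|Z^{(t)}|^2\le p\kappa_t^2/4$. Let $A$ be the average of $(1+\kappa_t^2)^{-1}$ over $t$. Then

$$\operatorname{div}\eta\le-\tau_0A,\qquad v^2\le\frac{n^2\tau_0^2p}{4}A=\frac{\tau_0A}{68}.$$

Apply (2.3) with $\psi=d+\xi$ and $f=\xi/24+\eta$. We have $f_1\le\dots\le f_p$, so $\mathcal Af\le\operatorname{div}f$. Also $n|f|\le1/4$. For $|x|,|z|\le1/4$, Taylor's formula gives

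$$h(1+x+z)-h(1+x)\le\tfrac43|xz|+2z^2.$$

The integrand in (2.3) is therefore at most

$$
\begin{aligned}
-\frac5{72}u^2-2\tau_0A+\frac43u\Big(\frac u{24}+v\Big)+2\Big(\frac u{24}+v\Big)^2
&\le-2\tau_0A-\frac{u^2}{144}+\frac43uv+4v^2\\
&\le-2\tau_0A+68v^2\ \le\ -\tau_0A.
\end{aligned}
$$

Now $\tau_0A\ge(68k^4)^{-1}\{1+\kappa(S)\}^{-2}$, so the risk bound follows from (2.4) and Lemma 2.2. Finally, $d_i/2\le\psi_i+f_i\le3d_i/2$ and $(1-\gamma)k\le a_i\le2k$, so $T_0$ is confined. ∎

We come to the main step. Let $(J,\Sigma)$ be a random pair with finitely many values, where $J\in\{0,\dots,N\}$. Given the pair, let $S\sim W_p(\Sigma,k)$. For labels $j$ of positive probability define

$$w_j=P(J=j\mid S),\qquad v_j=\log(1/w_j),\qquad B_j=E(U\mid S,J=j),$$

and put $B=E(U\mid S)$. Labels of probability zero are omitted from all sums.

**LEMMA 2.5.** *For every such prior distribution,*

$$E|B_J-B|^2=E[Qv_J].$$

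PROOF. Fix $(j,\Sigma)$ and write $S=\Sigma^{1/2}XX^t\Sigma^{1/2}$. The vector field $\Phi(X)=(XX^t-kI)X$ has divergence $(p+k+1)\operatorname{tr}W-k^2p$. Consequently

$$\operatorname{tr}(X^t\Phi)-\operatorname{div}\Phi=Q.$$

The derivative of $S$ along $\Phi$ is

$$2(S\Sigma^{-1}S-kS)=2S^{1/2}(U-kI)S^{1/2}.$$

By Bayes' formula, $v_j$ is a smooth function of $S$ with the bounded gradient

$$\tfrac12\{E(\Sigma^{-1}\mid S,J=j)-E(\Sigma^{-1}\mid S)\}=\tfrac12S^{-1/2}(B_j-B)S^{-1/2}.$$

Gaussian integration by parts, followed by averaging over $(j,\Sigma)$, gives

$$E[Qv_J]=E\operatorname{tr}\{(B_J-B)(U-kI)\}.$$

Conditioning on $(S,J)$ replaces $U$ by $B_J$. Since $E(B_J-B\mid S)=0$, we may also replace $kI$ by $B$. ∎

The identity is useful because $Q$ has size $kp$, although each of its two terms has size $kp^2$. We need a form of the resulting bound which charges very little to the label $0$. For $0<\varepsilon\le1/e$ define, on positive definite matrices,

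$$\zeta=\varepsilon(1+\kappa)^{-2},\qquad s=\log(1/\zeta)\ge1.$$

**LEMMA 2.6.** *With $C$ independent of $\varepsilon$, $N$ and the prior,*

$$E|B_J-B|^2\le Ckp\,E\big[1_{\{J=0\}}\zeta(\Sigma)+1_{\{J\ne0\}}\{\log N+g(s(\Sigma))\}\big].$$

PROOF. By Lemmas 2.2 and 2.5 it suffices to bound $E[g(\rho)v_J]$. In the next two paragraphs $\zeta$ and $s$ are evaluated at $S$.

For $j\ge1$ write $v_j=\log N+s+\log\{\zeta/(Nw_j)\}$. Since $z\log x\le z^2+x$ for $z\ge0$ and $x>0$,

$$g(\rho)v_j\le g(\rho)(\log N+s)+g(\rho)^2+\frac{\zeta}{Nw_j}.$$

Conditioning on $S$ shows that $E[1_{\{J\ne0\}}\zeta/(Nw_J)]\le E\zeta$.

For the label $0$, note that $g(\rho)\le g(s)$ when $\rho\le s$. When $\rho>s$ we have $\zeta e^\rho\ge1$, so $g(\rho)\le4e^\rho\le4\zeta e^{2\rho}$. In both cases

$$g(\rho)v_0\le g(s)v_0+2\zeta(e^{4\rho}+v_0^2).$$

Because $w_0v_0\le1-w_0$ and $w_0v_0^2\le1$, conditioning on $S$ gives

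$$E[1_{\{J=0\}}g(s)v_0]\le E[1_{\{J\ne0\}}g(s)],\qquad E[1_{\{J=0\}}\zeta v_0^2]\le E\zeta.$$

Adding these bounds, we obtain

$$E[g(\rho)v_J]\le5E[\zeta(S)e^{4\rho}]+E\big[1_{\{J\ne0\}}\{g(s(S))+g(\rho)(\log N+s(S))+g(\rho)^2\}\big].$$

By (2.4), $\zeta(S)\le(1+2\Delta)^2\zeta(\Sigma)$ and $s(S)\le(1+4\Delta)s(\Sigma)$. The pair $(\rho,\Delta)$ is independent of $(J,\Sigma)$. Lemma 2.2 and the Cauchy–Schwarz inequality therefore bound the right side by

$$CE\zeta(\Sigma)+CE[1_{\{J\ne0\}}\{\log N+g(s(\Sigma))\}].$$

On $\{J\ne0\}$ the first term is absorbed in the second, since $\zeta\le1\le g(s)$. ∎

The last lemma shows that an equivariant estimator can gain little over $\hat\Sigma^M$ when the population eigenvalues are widely dispersed.

**LEMMA 2.7.** *If $T$ is orthogonally equivariant and $\kappa(\Sigma)\ge k$, then*

$$R(\hat\Sigma^M,\Sigma)\le R(T,\Sigma)+Cp/k.$$

PROOF. Put $\omega_i=E(\Omega_i\mid y)$ and $x_i=\Omega_i/l_i$. We use the interchange argument of Sheena and Takemura [16]. For $i<j$, interchanging columns $i$ and $j$ of $H$ preserves Haar measure, and

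$$(x_i-x_j)\{e^{-(l_ix_i+l_jx_j)/2}-e^{-(l_ix_j+l_jx_i)/2}\}\le0.$$

By (2.2), $\omega_i/l_i\le\omega_j/l_j$. Equivalently, $\omega_i-\omega_j\le\omega_i(l_i-l_j)/l_i$.

Apply Lemma 2.1 with $f=\Omega-a$. We have $\partial\Omega_i/\partial y_i=\Omega_i$, and $a_i>a_j$ for $i<j$. Conditioning on $y$ gives

$$E|\Omega-a|^2\le2E\sum_i\Omega_i\Big(1+\sum_{j>i}\frac{l_j}{l_i}\Big)\le2E\big[(\operatorname{tr}W)\{3+pe^{-\kappa(S)}\}\big].$$

By (2.4), $pe^{-\kappa(S)}\le p/\{1+\kappa(S)\}\le1+2\Delta$. Thus $E|\Omega-a|^2\le Ckp$.

Write $\bar T=\hat\Sigma_\psi$. The function $\sum_i(a_i\psi_i-\log\psi_i)$ has its minimum at $d$, and its Hessian is at least $\alpha^2I$ on $(0,1/\alpha]^p$. Hence

$$L(\hat\Sigma^M,\Sigma)-L(\bar T,\Sigma)\le(d-\psi)\cdot(\Omega-a)-\frac{\alpha^2}2|d-\psi|^2\le\frac{|\Omega-a|^2}{2\alpha^2}.$$

Take expectations and apply Lemma 2.3. ∎

We can now prove the main result.

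**THEOREM 2.1.** *Let $4\le p\le\gamma k$ with $\gamma<1$, and let $\hat\Sigma^m$ satisfy (2.1). For any estimators $T_1,\dots,T_N$ there are measurable weights $\lambda_0(S),\dots,\lambda_N(S)\ge0$, with sum one, such that*

$$T^*=\lambda_0(S)T_0+\sum_{j=1}^N\lambda_j(S)\bar T_j$$

*has the following properties at every $\Sigma$, with $C$ depending only on $\gamma$.*

(i) *$R(T^*,\Sigma)<R(\hat\Sigma^m,\Sigma)$. In particular, $T^*$ dominates $\hat\Sigma^M$ and is minimax.*

(ii) *For $j=1,\dots,N$,*

$$R(T^*,\Sigma)\le R(T_j,\Sigma)+C\frac pk\log[Nk\{1+\kappa(\Sigma)\}].$$

(iii) *For each $j$ such that $T_j$ is orthogonally equivariant,*

$$R(T^*,\Sigma)\le R(T_j,\Sigma)+C\frac pk\log(Nk).$$

PROOF. Put $\bar T_0=T_0$ and $\Psi_j=S^{-1/2}\bar T_jS^{-1/2}$. Let $\mathcal D$ be the set of measurable weight functions, identified when equal almost everywhere. For $\lambda\in\mathcal D$ write $T_\lambda=\sum_j\lambda_j\bar T_j$ and $\Psi_\lambda=\sum_j\lambda_j\Psi_j$.

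First consider a finitely supported prior for $(J,\Sigma)$. Choose $\lambda(S)$ to minimize $F(\Psi_\lambda,B)$ over the simplex. Taking the minimizer of least norm makes the choice measurable. On the convex hull of the $\Psi_j$, the Hessian of $F(\cdot,B)$ is at least $\alpha^2$ times the identity. Therefore

$$F(\Psi_\lambda,B)\le F(\Psi_j,B)-\frac{\alpha^2}2|\Psi_\lambda-\Psi_j|^2.$$

Since $F$ is affine in its second argument,

$$
\begin{aligned}
F(\Psi_\lambda,B_j)-F(\Psi_j,B_j)
&\le\operatorname{tr}\{(\Psi_\lambda-\Psi_j)(B_j-B)\}-\frac{\alpha^2}2|\Psi_\lambda-\Psi_j|^2\\
&\le\frac{|B_j-B|^2}{2\alpha^2}.
\end{aligned}
$$

By (2.5) and Lemma 2.6,

$$E[R(T_\lambda,\Sigma)-R(\bar T_J,\Sigma)-e_J(\Sigma)]\le0, \tag{2.6}$$

where, for a constant $C_2$ depending only on $\gamma$,

$$e_0(\Sigma)=C_2\frac pk\zeta(\Sigma),\qquad e_j(\Sigma)=C_2\frac pk\{\log N+g(s(\Sigma))\}\quad(j\ge1).$$

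We next pass from priors to individual parameters. The set $\mathcal D$ is closed, bounded and convex in the $L^2$ space of the law $W_p(I,k)$, so it is weakly compact. Each function

$$K_{j,\Sigma}(\lambda)=R(T_\lambda,\Sigma)-R(\bar T_j,\Sigma)-e_j(\Sigma)$$

is finite and convex on $\mathcal D$. The Wishart laws are mutually absolutely continuous, so Lemma 2.3 and dominated convergence show that it is norm continuous. It is therefore weakly lower semicontinuous.

Suppose that finitely many of the sets $\{K_{j,\Sigma}\le0\}$ had empty intersection. By compactness, the maximum of the corresponding functions would be at least some $\delta>0$ throughout $\mathcal D$. The separating hyperplane theorem would then give a convex combination of them which is at least $\delta$ throughout $\mathcal D$. Its coefficients form a finitely supported prior, and this contradicts (2.6). By the finite intersection property, a single $\lambda\in\mathcal D$ satisfies

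$$R(T_\lambda,\Sigma)\le R(\bar T_j,\Sigma)+e_j(\Sigma)\qquad\text{for all }\Sigma\text{ and }0\le j\le N. \tag{2.7}$$

Take $\varepsilon=c_1k^{-4}$, where $c_1\le1$ is so small that $C_2c_1$ is at most half the constant in Lemma 2.4. Let $T^*$ be the resulting $T_\lambda$. Then (2.7) with $j=0$ and Lemma 2.4 prove (i).

For this $\varepsilon$ we have $s(\Sigma)\le C\log[k\{1+\kappa(\Sigma)\}]$. If $s(\Sigma)\le k$, then $g(s(\Sigma))\le2s(\Sigma)$, and (ii) follows from (2.7) and Lemma 2.3. If $s(\Sigma)>k$, then (ii) holds because $T^*$ is confined:

$$R(T^*,\Sigma)\le Cp\le C(p/k)s(\Sigma).$$

Finally, (iii) follows from (ii) when $\kappa(\Sigma)<k$, and from (i) and Lemma 2.7 when $\kappa(\Sigma)\ge k$. ∎

*Remark 2.1.* If all the $T_j$ are orthogonally equivariant, $T^*$ can be chosen equivariant too. Replace $\lambda(S)$ by the Haar average of $\lambda(OSO^t)$ over orthogonal $O$. The inequalities (2.7) are preserved by convexity.

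*Remark 2.2.* The estimators $T_0$ and $\bar T_j$ are explicit. The weights solve the convex system (2.7), which is determined by $k$, $p$, $\gamma$ and the given estimators. We do not provide a formula or an efficient algorithm for them.

## 3. The price of minimaxity

We now show that the factor $p/k$ in (iii) cannot be reduced, and that the dependence on $\Sigma$ in (ii) cannot be removed. Both statements hold even if $T^*$ is required only to be minimax.

Let $\operatorname{dist}(A,B)$ be the least $x\ge0$ such that $e^{-x}A\le B\le e^xA$. This is a metric on positive definite matrices, and $\operatorname{dist}(S/k,\Sigma)=\Delta$. Call a set $\mathcal N$ a *net* if $\sup_\Sigma\operatorname{dist}(\Sigma,\mathcal N)<\infty$.

**LEMMA 3.1.** *If $T^*$ is minimax and $\mathcal N$ is a net, then $\sup_{\Sigma\in\mathcal N}R(T^*,\Sigma)=R_*$.*

PROOF. Tsukuma and Kubokawa [22] constructed priors $\pi_r$ whose Bayes risks tend to $R_*$. The Bayes rule for $\pi_r$ is $\delta_r=\{E(\Sigma^{-1}\mid S)\}^{-1}$. The average risk of any estimator $T$ exceeds the Bayes risk by $EL(T,\delta_r)$, where the expectation is under the marginal law of $S$.

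This excess tends to zero for both $T^*$ and $\hat\Sigma^S$. Hence there are $\Sigma_r$ with

$$E_{\Sigma_r}[L(T^*,\delta_r)+L(\hat\Sigma^S,\delta_r)]\to0.$$

In particular, $\operatorname{dist}(T^*,\hat\Sigma^S)\to0$ in probability under $\Sigma_r$.

Choose $\Sigma_r'\in\mathcal N$ at bounded distance from $\Sigma_r$. The matrices $\Sigma_r^{-1/2}\Sigma_r'\Sigma_r^{-1/2}$ stay in a compact set of positive definite matrices, so the two sequences of Wishart laws are contiguous. Thus the same convergence holds under $\Sigma_r'$.

The law of the eigenvalues of $\hat\Sigma^S\Sigma^{-1}$ does not depend on $\Sigma$. Therefore $L(T^*,\Sigma_r')$ converges in law to the loss of $\hat\Sigma^S$. Fatou's lemma gives $\liminf R(T^*,\Sigma_r')\ge R_*$. ∎

**THEOREM 3.1.** *Let $4\le p\le\gamma k$ with $\gamma<1$.*

(i) *There is an orthogonally equivariant estimator $T$ such that every minimax estimator $T^*$ satisfies*

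$$\sup_\Sigma\{R(T^*,\Sigma)-R(T,\Sigma)\}\ge cp/k.$$

(ii) *For every $\delta>0$ there is an estimator $T$ such that every minimax estimator $T^*$ satisfies*

$$\sup_\Sigma\{R(T^*,\Sigma)-R(T,\Sigma)\}\ge R_*-\delta.$$

PROOF. By Lemma 3.1 it suffices to find an estimator whose risk on some net is at most $R_*-cp/k$ in case (i), and at most $\delta$ in case (ii).

(i) Put $\nu_i=k-i+1$. Let $\vartheta(y)\in[0,1]$ be a Lipschitz function which vanishes if some gap $y_i-y_{i+1}$ is at most $1$, and equals $1$ if all gaps are at least $2$. For $0<\mu\le1$ take

$$T=\hat\Sigma_{d+f},\qquad f_i=-\frac{\vartheta(y)}{4k}\sin\{\mu(y_i-\log\nu_i)\}.$$

Let $\mathcal N_D$ consist of the matrices for which every $\log\sigma_i$ is a multiple of $2\pi/\mu$ and every $\log(\sigma_i/\sigma_{i+1})$ is at least $D$. This is a net for each $D$.

When all ratios $\sigma_i/\sigma_{i+1}$ tend to infinity, $l_i/\sigma_i$ converges in law to $\chi^2_{\nu_i}$ (Takemura and Sheena [20]). Put $V_i=\log(\chi^2_{\nu_i}/\nu_i)$, so that $EV_i^2\le C/k$. The integrand in (2.3) is bounded because of the factor $\vartheta$. Thus, as $D\to\infty$, the difference $R(T,\Sigma)-R(\hat\Sigma^M,\Sigma)$ converges uniformly on $\mathcal N_D$ to

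$$\sum_iE\Big[-\frac\mu{2k}\cos\mu V_i+h\Big(1-\frac{a_i}{4k}\sin\mu V_i\Big)\Big].$$

Since $h(1+x)\le x^2$ for $|x|\le1/2$, this limit is at most $(p/k)(-\mu/2+C\mu^2)$. Choose $\mu$ small and then $D$ large, and recall that $R(\hat\Sigma^M,\Sigma)\le R_*$.

(ii) Let $D>2A>0$, and let $\mathcal N$ be a maximal set of matrices at mutual distance at least $D$. It is a net. Let $T$ be the point of $\mathcal N$ within distance $A$ of $S/k$ if there is one, and let $T=S/k$ otherwise.

For $\Sigma\in\mathcal N$ we have $T=\Sigma$ when $\Delta\le A$. Another point of $\mathcal N$ can be selected only when $\Delta\ge D-A$. Hence

$$R(T,\Sigma)\le E[L(S/k,\Sigma)1_{\{\Delta>A\}}]+E[\{e^A\operatorname{tr}W/k+p(A+\Delta)\}1_{\{\Delta\ge D-A\}}].$$

The right side does not depend on $\Sigma$. It is at most $\delta$ if first $A$ and then $D$ is taken large. ∎

The following application shows how large the improvement over $\hat\Sigma^m$ can be.

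**COROLLARY 3.1.** *Let $4\le p\le\gamma k$ with $\gamma<1$, and assume (2.1). There is an estimator $T^*$ which strictly dominates $\hat\Sigma^m$ and has the following property for all $\beta=0,\dots,p-1$ simultaneously. If $(\Sigma^{-1})_{ij}=0$ for $|i-j|>\beta$, then*

$$R(T^*,\Sigma)\le C\frac pk\big(\beta+\log[k\{1+\kappa(\Sigma)\}]\big).$$

PROOF. The maximum likelihood estimator for bandwidth $\beta$ agrees with $S/k$ on the band. Its determinant is the product of the residual variances from regressing each coordinate $i$ on the preceding $\beta_i=\min(\beta,i-1)$ coordinates. When the model holds, its risk is therefore

$$\sum_i(\log k-E\log\chi^2_{k-\beta_i})\le Cp(\beta+1)/k.$$

Apply Theorem 2.1 to these $p$ estimators. ∎

For instance, let $\Sigma=I$ and let $k\to\infty$ with $p/k\to\gamma_0\in(0,\gamma)$. Then $R(T^*,I)=O(\log p)$. By contrast, every estimator in Theorem 2.2 of [4] has risk at least a constant multiple of $p$, even if its trimming point is chosen from the data.

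To see this, note that $(1+\sqrt{\gamma_0})^2>1+\gamma_0$. By the Marchenko–Pastur law there is $\delta\in(0,1/3)$ such that, with probability tending to one, at least $\delta p$ of the $l_i$ exceed $(1+3\delta)n$. Throughout the range of [4] we have $n|\xi|\le1/2$. So $\psi=d+\xi$ satisfies $n\psi_i\ge1-\delta$ for all but $1/(4\delta^2)$ indices. On that event, the loss $\sum_ih(l_i\psi_i)$ is at least $\{\delta p-1/(4\delta^2)\}h(1+\delta)$.

We have not determined whether the factor $\log k$ in Theorem 2.1 (iii) is necessary. The case $p/k\to1$, and exact domination of $\hat\Sigma^m$ for $\tau$ in the upper half of the range of [4], are also not settled here.
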